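# The Bootstrap Limit of Bias-Reduced Self-Normalized Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** BR-SNIS lowers the bias of self-normalized importance sampling (SNIS) by running a resampling chain through the sample. It recovers the lost precision by averaging over random permutations, a step called the bootstrap. We ask what this average converges to. Up to an error that is exponentially small in the burn-in, the limit depends neither on the pool size nor on the initial state. Its weights are the selection probabilities of the permute-and-flip mechanism from differential privacy. The error bound holds for each individual sample, with no distributional assumption. The limit is also universal: every bounded estimator with exponentially small bias reproduces it when averaged over subsamples of a suitable proportional size. For bounded weights, we compute its mean squared error up to exponentially small terms and show that no estimator with exponentially small bias does better, up to such terms. Finally, we show that the bootstrap can be replaced by a second pass through the sample.

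## 1 Introduction

**Background and previous work:** Let $\lambda$ be a proposal distribution on $(\mathbb X,\mathcal X)$, let $w$ be a positive $\lambda$-integrable weight function, and let $\pi(f)=\lambda(wf)/\lambda(w)$ define the target. From a sample $x^1,\dots,x^M$ with weights $w_i=w(x^i)$, SNIS returns
$$\Pi^{\rm is}f=\sum_i w_if(x^i)\Big/\sum_i w_i .$$
For independent draws from $\lambda$, its bias is typically of order $1/M$ [1].

Cardoso, Samsonov, Thin, Moulines and Olsson [4] reduce this bias using iterated sampling importance resampling (i-SIR) [15]. Write $M=kn$ and $N=n+1$, and split the sample into $k$ blocks of size $n$. At step $\ell$, the state $Y_{\ell-1}$ and the $\ell$-th block form a pool of $N$ points. The next state $Y_\ell$ is drawn from the pool with probabilities proportional to $w$. Let $\Pi_\ell f$ be the SNIS average over this pool. The BR-SNIS estimator with burn-in $k_0<k$ is
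$$\frac1{k-k_0}\sum_{\ell=k_0+1}^k\Pi_\ell f. \tag{1}$$

For bounded $w$, the bias of (1) decays geometrically in $k_0$. However, the mean squared error (MSE) bound in [4] only benefits from the $(k-k_0)n$ points that follow the burn-in. The experiments in [4] therefore take $k_0=k-1$ and average (1) over random permutations of the sample. This average is the estimator used in practice, but the theory in [4] describes a single round.

**This paper:** As the number of rounds grows, the bootstrap converges to a weighted mean of the sample. Its weights are sums over all orderings and all paths of the chain, and one would expect them to depend on the pool size. We show that they are exponentially close to
$$r_i=w_i\int_0^{1/\max_jw_j}\prod_{j\ne i}(1-tw_j)\,dt ,\qquad 1\le i\le M. \tag{2}$$
These are the selection probabilities of permute-and-flip [11], also known as the uniform race [14]. We write $\Pi^{\rm pf}f=\sum_ir_if(x^i)$. Our contributions are the following.

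- We identify the bootstrap limit for every fixed sample (Theorem 1).
- We prove that other methods with exponentially small bias lead to the same limit, however they are constructed (Theorem 2).
- We compute the MSE of the limit and prove that it is minimal, up to exponentially small terms (Theorem 3).
- We compare three ways of reusing the sample. Asymptotically, the setting used in [4] doubles the MSE, a natural warm start restores all the bias of SNIS, and two passes in the same order avoid both defects (Theorem 4).

## 2 Main results

### 2.1 Statements

Throughout, $f$ is measurable with values in $[0,1]$. Other bounded functions are covered by rescaling. We say explicitly when the following assumption is in force.

**A1.** The sample consists of independent draws $X^1,\dots,X^M$ from $\lambda$, and $\omega=\|w\|_\infty/\lambda(w)<\infty$.

For a fixed sample, choose any $w_*\ge\max_iw_i$ and put
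$$\hat\omega=Mw_*\Big/\sum_iw_i .$$
A *round* draws a uniform permutation $\sigma$ of $\{1,\dots,M\}$ and runs i-SIR through the blocks $B_\ell=\{\sigma(s):(\ell-1)n<s\le\ell n\}$. The initial state may be random and may depend on $\sigma$. We only require $w(Y_0)\le w_*$.

We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation with the sample fixed. The *bootstrap limit* $\Pi^{\rm boot}f$ is the $\mathbb E^*$-expectation of (1). It is the almost sure limit of the mean of independent, identically distributed rounds. Define
$$\rho_N(\omega)=\frac\omega N\Big\{1-\Big(1-\frac1\omega\Big)^N\Big\}\le\frac{2\omega-1}{2\omega+N-2}. \tag{3}$$
The right-hand side is the mixing rate used in [4]. The inequality is checked in Appendix A.1.

**Theorem 1 (the bootstrap limit).** *Let $N\ge2$ and $0\le k_0<k$.*

*(i) For every sample and every $1\le\ell\le k$,*
$$|\mathbb E^*[\Pi_\ell f]-\Pi^{\rm pf}f|\le\ell\,\rho_N(\hat\omega)^{\ell-1}.$$
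*In particular, $|\Pi^{\rm boot}f-\Pi^{\rm pf}f|\le k\,\rho_N(\hat\omega)^{k_0}$.*

*(ii) Under A1, $\mathbb E|\Pi^{\rm boot}f-\Pi^{\rm pf}f|\le k\,\rho_N(\omega)^{k_0}$.*

For $k_0=k-1$, the error in (i) is at most $k\exp\{-(M-n)/(2\hat\omega+n)\}$. This bound can be computed from the observed weights, and it remains useful when $w$ is unbounded. For example, suppose that the draws are independent, $\lambda(w^q)<\infty$ for some $q>1$, and $N$ and $Y_0$ are fixed. The smallest admissible $w_*$ gives $\hat\omega=o(M^{1/q})$ almost surely, so the error is eventually below $\exp(-M^{1-1/q})$.

The rate $\rho_N$ cannot be lowered. Give weight $1$ to $Y_0$, taken outside the sample, and to a fraction $1/\omega$ of the sample. Let the other weights tend to zero and let $M\to\infty$ with $\ell$ fixed. Then $\mathbb P^*(Y_\ell=Y_0)\to\rho_N(\omega)^\ell$, while (2) gives $Y_0$ no mass.

The next result shows that the weights (2) are forced by small bias alone. For a probability measure $Q$, let $\pi_Q(f)=Q(wf)/Q(w)$. This is the quantity to be estimated when the draws come from $Q$.

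**Theorem 2 (universality).** *Fix a sample, constants $C\ge0$ and $0<\gamma\le1/(2\hat\omega)$, and a function $T:\mathbb X^m\to[0,1]$. Suppose that*
$$|Q^{\otimes m}(T)-\pi_Q(f)|\le Ce^{-\gamma m}$$
*for every $Q$ carried by the sample such that $w_*/Q(w)\le2\hat\omega$. If $1\le m\le\gamma M/128$, then*
$$\big|\mathbb E^*[T(x^{\sigma(1)},\dots,x^{\sigma(m)})]-\Pi^{\rm pf}f\big|\le(3C+8)\,e^{-\gamma m/8}.$$
*The range of $m$ is optimal up to a constant factor. If the sample points are distinct and $2\gamma M+1\le m\le M$, the hypothesis can hold with $C=2$ while the permutation average takes any prescribed value in $[0,1]$.*

Randomized estimators are covered by first averaging over their internal randomness.

We now turn to the precision of the limit. Under A1, put
$$\tilde w=w/\lambda(w),\qquad g=\tilde w\,\{f-\pi(f)\},\qquad h=\tilde w-1,$$
$$v=\lambda(g^2),\qquad c=\lambda(gh),\qquad\chi=\lambda(h^2).$$
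Here $v$ is the asymptotic variance of SNIS. Write $\mathrm{MSE}(T)=\mathbb E[\{T-\pi(f)\}^2]$.

**Theorem 3 (MSE and optimality).** *Assume A1.*

*(i) Let $Z\sim\mathrm{Bin}(M,1/\omega)$ and*
$$V_M=\sum_{j=0}^{M-1}\frac{v\chi^j+jc^2\chi^{j-1}}{M\binom{M-1}j}\,\mathbb P(Z>j)^2 ,$$
*where the numerator is $v$ for $j=0$. Then $|\mathrm{MSE}(\Pi^{\rm pf}f)-V_M|\le2(1-1/\omega)^M$. Moreover,*
$$V_M=\frac vM+\frac{v\chi+c^2}{M^2}+O(M^{-3}).$$

*(ii) Let $T\in L^2(\lambda^{\otimes M})$ satisfy $|Q^{\otimes M}(T)-\pi_Q(f)|\le\varepsilon$ for every probability measure $Q$ with $1/2\le dQ/d\lambda\le3/2$. Then, with $\delta=e^{-M/(10\omega)}$,*
$$\mathrm{MSE}(T)\ge\mathrm{MSE}(\Pi^{\rm pf}f)+(1-\delta)\,\mathbb E[(T-\Pi^{\rm pf}f)^2]-8\omega\varepsilon-11\omega\delta .$$

By Theorem 1(ii), the MSEs of $\Pi^{\rm boot}f$ and $\Pi^{\rm pf}f$ differ by at most $2k\rho_N(\omega)^{k_0}$. Take $N$ fixed and $k_0$ proportional to $k$. The pool size then affects no term of the expansion of the MSE in powers of $1/M$. Furthermore, no estimator with exponentially small bias near $\lambda$ can improve on the bootstrap limit by more than an exponentially small amount. This includes estimators that use signed weights or are nonlinear in $f$.

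**Finitely many rounds:** The last result concerns how the sample should be reused in practice.

**Theorem 4.**

*(i) (Independent rounds.) Assume A1 and $k_0=k-1$. If $T$ is the mean of $k$ independent rounds, then $M\,\mathrm{MSE}(T)\to2v$ as $n,k\to\infty$.*

*(ii) (Warm starts.) Fix $M+1$ points $x^0,\dots,x^M$ and start at $x^0$. Let each round begin at the index where the previous round ended, and visit the other $M$ indices in a fresh uniform order. For every $k_0$, the mean of the rounds converges almost surely to the SNIS estimator based on $x^0,\dots,x^M$.*

*(iii) (Two passes.) Assume A1. From any initial state, run i-SIR for $2k$ steps through $B_1,\dots,B_k,B_1,\dots,B_k$, and set $T=k^{-1}\sum_{\ell=k+1}^{2k}\Pi_\ell f$. Then*
$$|\mathbb E[T]-\pi(f)|\le\rho_N(\omega)^k .$$
*If $n\ge\omega$, then also*
$$\big|\sqrt{M\,\mathrm{MSE}(T)}-\sqrt v\,\big|\le16\,\omega/\sqrt n .$$

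Scheme (i) is the one used in the Gaussian mixture experiment of [4], and it takes $k^2$ resampling steps. Scheme (iii) takes $2k$ steps and has half its asymptotic MSE. Neither requires further evaluations of $w$ or $f$.

### 2.2 Elements of proofs

Put $a=w/w_*$ and $a_i=a(x^i)\in(0,1]$. Let $p=M^{-1}\sum_ia_i=1/\hat\omega$ and $S_\ell=\sum_{i\in B_\ell}a_i$.

For $0\le\tau\le1/\max_jw_j$, let $r_i(\tau)$ be (2) with upper limit $\tau$. Since $\sum_iw_i\prod_{j\ne i}(1-tw_j)$ is the derivative of $-\prod_j(1-tw_j)$,
$$0\le r_i(\tau)\le r_i,\qquad\sum_ir_i(\tau)=1-\prod_j(1-\tau w_j),\qquad\sum_ir_i=1. \tag{4}$$

**i-SIR without replacement:** Once the sample is fixed, the blocks are dependent, and the usual invariance of $\pi$ says nothing about a round. The following lemma takes its place.

**Lemma 5.** *Let $(I_0,\dots,I_{dn})$ be a random ordering of a set of $dn+1$ indices, each ordering having probability proportional to $w_{I_0}$. Run i-SIR from $I_0$ through the consecutive blocks of $(I_1,\dots,I_{dn})$. After each step, the index of the state has the law of $I_0$.*

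*Proof.* At step $\ell$, exchange the selected index with the entry in position $0$. This is a Markov move on orderings. Two distinct orderings connected by it differ by exchanging indices $i$ and $j$ between position $0$ and block $\ell$. They have the same total pool weight $W$, so the probability flow in either direction is proportional to $w_iw_j/W$. The move therefore preserves the law of the ordering. It leaves later blocks unchanged, so the entry in position $0$ follows the i-SIR chain. ∎

We also need the following consequences of negative dependence, proved in Appendix A.1.

**Lemma 6.** *For every $A\subset\{1,\dots,k\}$ and $1\le q\le M$,*
$$\mathbb E^*\prod_{\ell\in A}\frac1{1+S_\ell}\le\rho_N(\hat\omega)^{|A|},\qquad\mathbb E^*\prod_{s\le q}(1-a_{\sigma(s)})\le(1-p)^q,$$
$$\mathbb P^*\Big(\sum_{s\le q}a_{\sigma(s)}<\frac{qp}2\Big)\le e^{-qp/8}.$$

**A common coupling:** Step $\ell$ can be realized as follows. Draw $J_\ell\in B_\ell$ with probabilities $a_j/S_\ell$, and draw an independent uniform variable $U_\ell$. A chain at $y$ moves to $x^{J_\ell}$ if $U_\ell\le S_\ell/\{S_\ell+a(y)\}$, and otherwise stays at $y$.

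We say that the step *regenerates* if $U_\ell\le S_\ell/(S_\ell+1)$. All chains with $a(y)\le1$ then move to the same point. Given $\sigma$, the steps fail to regenerate independently, with probabilities $1/(1+S_\ell)$.

*Proof of Theorem 1.* We build a second chain on the same permutation. It is started by rejection sampling and has exactly the law (2) at every time.

Mark each index $i$ with probability $a_i$, independently of everything else. Let $\nu$ be the first position for which $\sigma(\nu)$ is marked, and let $K=\lceil\nu/n\rceil$ be its block. Set $\nu=K=\infty$ if there is no mark. Generating $\sigma$ by sorting independent uniform variables shows that
$$\mathbb P^*(\nu<\infty,\ \sigma(\nu)=i)=a_i\int_0^1\prod_{j\ne i}(1-ua_j)\,du=r_i(1/w_*). \tag{5}$$
On $\{\nu<\infty\}$, set $Y'_\ell=x^{\sigma(\nu)}$ for $\ell\le K$. For $\ell>K$, update $Y'$ using $(J_\ell,U_\ell)$.

The joint probability of a permutation $\sigma$ and the event $\{\nu=s\}$ is
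$$\frac1{M!}\,a_{\sigma(s)}\prod_{t<s}(1-a_{\sigma(t)}).$$
Condition on $\nu=s$ and on all entries of the first $K$ blocks except the entry in position $s$. The remaining entries $(\sigma(s),\sigma(Kn+1),\dots,\sigma(M))$ then form an ordering with probability proportional to $w_{\sigma(s)}$. By Lemma 5, $Y'_\ell$ has the same conditional law as $x^{\sigma(\nu)}$.

By (5), the law of $Y'_\ell$ restricted to $\{\nu<\infty\}$ is therefore $\sum_ir_i(1/w_*)\delta_{x^i}$. By (4), the event $\{\nu=\infty\}$ has probability $\sum_i\{r_i-r_i(1/w_*)\}$. On that event, draw $Y'_\ell$ with probabilities proportional to these differences. Then
$$\mathbb E^*[f(Y'_\ell)]=\Pi^{\rm pf}f .$$
Since $\mathbb E^*[\Pi_\ell f]=\mathbb E^*[f(Y_\ell)]$, it remains to bound $\mathbb P^*(Y_\ell\ne Y'_\ell)$.

Suppose that $Y_\ell\ne Y'_\ell$, and put $t=\min(K,\ell)$. Then blocks $1,\dots,t-1$ contain no mark, and none of the steps $t+1,\dots,\ell$ regenerates. Given $\sigma$, block $j$ contains no mark with probability
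$$\prod_{i\in B_j}(1-a_i)\le e^{-S_j}\le\frac1{1+S_j}.$$
A union bound over $t$ gives
$$|\mathbb E^*[\Pi_\ell f]-\Pi^{\rm pf}f|\le\sum_{t=1}^\ell\mathbb E^*\prod_{j\le\ell,\ j\ne t}\frac1{1+S_j}. \tag{6}$$
Lemma 6 now proves (i).

For (ii), take $w_*=\|w\|_\infty$ and integrate (6) over the sample. The blocks become independent, and $\mathbb E[1/(1+S_j)]\le\rho_N(\omega)$ by (8) below. ∎

**From bias to permutation averages:** The hypothesis of Theorem 2 concerns sampling with replacement, whereas its conclusion concerns sampling without replacement. When $m$ is proportional to $M$, these two laws are nearly mutually singular. We connect them by extrapolation. The mean of a statistic under sampling with replacement from a random subset of size $q$ is a polynomial in $1/q$, and its value at zero is the mean without replacement. Lemma 7 in Appendix B bounds the loss in this extrapolation. Theorems 2–4 are proved in Appendix A.

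### 2.3 Related works

The weights (2) are not new. McKenna and Sheldon [11] introduced permute-and-flip, and Ding et al. [7] identified it with the maximizer of exponentially perturbed scores.

The closest work is that of Shin, Pang and Jun [14], who use this rule as an approximate sampler. They prove the total variation bound $(1-1/\omega)^M$, which also bounds the bias of $\Pi^{\rm pf}f$, and show that it is minimax. They show that the output has the same marginal law as independent Metropolis–Hastings. They also characterize (2) among symmetric, scale-invariant rules that attain this exact guarantee. That characterization does not apply to BR-SNIS, whose rate is slower. Theorems 1 and 2 are statements conditional on the sample, and they allow suboptimal rates.

Averaging out the auxiliary randomness of a sampler goes back to Casella and Robert [5]. Symmetrization over the order of the proposals was developed in [13, 2, 9]. Deligiannidis, Jacob, Khribch and Wang [6] obtain exactly unbiased estimators, with a random number of draws, whose first-order efficiency matches that of SNIS. Theorem 3 concerns a fixed budget and determines the optimal MSE to all orders.

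Several ideas in the proofs are borrowed. Theorems 2 and 3(ii) are quantitative counterparts of Halmos's results on the uniqueness and minimum variance of symmetric unbiased estimators [8]. The covariance argument is of Bhattacharyya type [3], and extrapolation in $1/q$ is the principle behind the jackknife. The product inequality in Appendix A.1 is a case of negative association [10]. Using the inputs of a chain a second time to remove burn-in is Neal's circular coupling [12].

## 3 Examples

The values in this section come from closed formulas. We report no simulations.

**One heavy point:** Let $w_1=1$, and let $Y_0$ and all other points have weight $\alpha<1$. Take $k_0=k-1$. The heavy point lies in a uniformly chosen block. It wins that pool, and each later pool while it survives, with probability $1/(1+n\alpha)$. Its bootstrap weight is therefore
$$\frac1k\sum_{j=1}^k(1+n\alpha)^{-j}=\frac{1-(1+n\alpha)^{-k}}{M\alpha},\qquad\text{while}\qquad r_1=\frac{1-(1-\alpha)^M}{M\alpha}.$$
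For $M=1024$ and $\alpha=1/16$, write each method's weight on this point as $(1-\Delta)/64$.

| Method | $\Delta$ |
|---|---|
| SNIS | $1.4\cdot10^{-2}$ |
| Bootstrap limit, $N=129$ | $2.3\cdot10^{-8}$ |
| Bootstrap limit, $N=17$ | $5.4\cdot10^{-20}$ |
| Bootstrap limit, $N=2$ | $1.1\cdot10^{-27}$ |
| Formula (2) | $2.0\cdot10^{-29}$ |

**The price of bias reduction:** Theorem 3(i) and the expansion of SNIS in Appendix A.3 give
$$M^2\{\mathrm{MSE}(\Pi^{\rm pf}f)-\mathrm{MSE}(\Pi^{\rm is}f)\}\longrightarrow2\lambda(g^2h)-2v\chi-5c^2. \tag{7}$$
Let $\tilde w$ take the values $1/2$ and $3/2$ with equal probability, and suppose that $f-\pi(f)$ is supported on one of these two level sets. Then $c=0$ and $\chi=1/4$. The limit (7) is $-3v/2$ for the lower level and $v/2$ for the upper level.

Bias reduction can thus lower or raise the MSE at second order. In the second case, Theorem 3(ii) shows that the increase is unavoidable for every estimator whose bias is $o(M^{-2})$ uniformly near $\lambda$.

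## 4 Conclusion

The bootstrap in BR-SNIS is a Monte Carlo evaluation of the explicit weights (2), up to an exponentially small error. Other methods with exponentially small bias lead to the same weights, and these weights minimize the MSE among such methods up to exponentially small terms.

Our bounds are informative when $M$ is large compared with $\hat\omega$ or $\omega$. They leave open the regime in which a few weights dominate. In particular, the MSE asymptotics should not be applied to the Gaussian mixture experiment of [4], where $\omega\approx10^4$ and $M=16384$.

## A Proofs

### A.1 Proof of Lemma 6 and of (3)

Let $\phi_1,\dots,\phi_q$ be nonnegative nonincreasing functions on $(0,1]$. We claim that
$$\mathbb E^*\prod_{s\le q}\phi_s(a_{\sigma(s)})\le\prod_{s\le q}\mathbb E^*\phi_s(a_{\sigma(s)}).$$
Put $H(i)=\mathbb E^*[\prod_{s<q}\phi_s(a_{\sigma(s)})\mid\sigma(q)=i]$. If $a_i\le a_j$, exchanging the labels $i$ and $j$ shows that $H(i)\le H(j)$. Thus $H(i)$ and $\phi_q(a_i)$ are oppositely ordered. Chebyshev's sum inequality and induction prove the claim.

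Taking $\phi_s(a)=1-a$ gives the second bound of the lemma.

For the first bound, write $1/(1+S_\ell)=\int_0^1u_\ell^{S_\ell}\,du_\ell$. Apply the claim to the functions $a\mapsto u_\ell^a$, and use $u^a\le1-a+au$. Each block contributes at most
$$\int_0^1(1-p+pu)^n\,du=\rho_N(1/p).$$

For the third bound, Markov's inequality and the claim with $\phi_s(a)=2^{-a}$ bound the probability by $2^{qp/2}(1-p/2)^q\le e^{-qp/8}$.

Under A1, take $w_*=\|w\|_\infty$ and let $Z_n\sim\mathrm{Bin}(n,1/\omega)$. Independence gives $\mathbb E[u^{S_\ell}]\le\mathbb E[u^{Z_n}]$. Integrating over $(0,1)$ against $du$ and against $\log(1/u)\,du$ yields
$$\mathbb E\frac1{1+S_\ell}\le\mathbb E\frac1{1+Z_n}=\rho_N(\omega),\qquad\mathbb E\frac1{(1+S_\ell)^2}\le\mathbb E\frac2{(1+Z_n)(2+Z_n)}\le\frac{2\omega^2}{n^2}. \tag{8}$$
Finally, Jensen's inequality gives
$$1-\rho_N(\omega)=\mathbb E\frac{Z_n}{1+Z_n}=\frac n\omega\,\mathbb E\frac1{2+Z_{n-1}}\ge\frac n{2\omega+n-1},$$
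which is (3). ∎

### A.2 Proof of Theorem 2

We compare $T$ with truncated rejection sampling. On $m$-tuples of sample points, define
$$T_0(y_1,\dots,y_m)=\sum_{s=1}^ma(y_s)f(y_s)\prod_{t<s}\{1-a(y_t)\}\in[0,1].$$
Then $Q^{\otimes m}(T_0)=\pi_Q(f)\{1-(1-Q(a))^m\}$. This is within $e^{-\gamma m}$ of $\pi_Q(f)$ whenever $Q(a)\ge p/2$, because $\gamma\le p/2$.

In the notation of (5), the permutation average of $T_0$ is $\mathbb E^*[f(x^{\sigma(\nu)});\,\nu\le m]$. By (4) and (5), this is the integral of $f$ against a measure dominated by $\sum_ir_i\delta_{x^i}$. By Lemma 6, the missing mass is at most $(1-p)^m$. Hence
$$|\mathbb E^*[T_0]-\Pi^{\rm pf}f|\le e^{-\gamma m}. \tag{9}$$

Put $D=T-T_0$, so that $|D|\le1$. Let $Q_q$ be the empirical measure of $x^{\sigma(1)},\dots,x^{\sigma(q)}$. For $q\ge M/4$, Lemma 6 gives
$$\mathbb P^*(Q_q(a)<p/2)\le e^{-Mp/32}\le e^{-\gamma m}.$$
Outside this event, the hypothesis applies to $Q_q$. Therefore
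$$|\mathbb E^*[Q_q^{\otimes m}(D)]|\le(C+2)e^{-\gamma m},\qquad M/4\le q\le M .$$

Apply Lemma 7 with $L=\lceil\gamma m/4\rceil\le M/2$. We have
$$(4e)^L/4\le3e^{0.6\gamma m},\qquad3^{-L}\le e^{-\gamma m/4},\qquad16m^2/M\le\gamma m/8.$$
It follows that
$$|\mathbb E^*[D]|\le3(C+2)e^{-0.4\gamma m}+e^{-\gamma m/8}.$$
Adding (9) proves the bound.

For the last assertion, let $T$ equal a prescribed constant on tuples of distinct points, and let $T=T_0$ on all other tuples. For any $Q$ carried by the sample, Maclaurin's inequality bounds the probability of $m$ distinct draws by
$$\prod_{j<m}(1-j/M)\le e^{-m(m-1)/(2M)}\le e^{-\gamma m}.$$
The hypothesis thus holds with $C=2$, and the permutation average is the prescribed constant. ∎

### A.3 Proof of Theorem 3 and of (7)

Subscripts on $g$, $h$ and $\tilde w$ denote evaluation at the sample points. For $0<\tau\le1/\omega$, put
$$G_\tau=\sum_ig_i\int_0^\tau\prod_{j\ne i}(1-t\tilde w_j)\,dt,\qquad R_\tau=\Pi^{\rm pf}f-\pi(f)-G_\tau .$$
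The weights (2) do not change when $w$ is rescaled. Hence (4) gives $|G_\tau|\le1$ and $|R_\tau|\le\prod_j(1-\tau\tilde w_j)\le1$. In particular,
$$\mathbb E[R_\tau^2]\le\mathbb E|R_\tau|\le(1-\tau)^M. \tag{10}$$

*Proof of (i).* Take $\tau=1/\omega$. By (10), the MSE is within $2(1-\tau)^M$ of $\mathbb E[G_\tau^2]$. Put
$$\varphi(s,t)=\lambda\{(1-s\tilde w)(1-t\tilde w)\}=(1-s)(1-t)+st\chi,$$
and note that $\lambda\{g(1-t\tilde w)\}=-tc$. Separating equal and unequal indices in the square gives
$$\mathbb E[G_\tau^2]=\int_0^\tau\!\!\int_0^\tau\big\{Mv\,\varphi^{M-1}+M(M-1)c^2st\,\varphi^{M-2}\big\}\,ds\,dt .$$
The integrand equals $M(v+c^2\partial_\chi)\varphi^{M-1}$. Expand $\varphi^{M-1}$ by the binomial theorem and use
$$M\binom{M-1}j\int_0^\tau t^j(1-t)^{M-1-j}\,dt=\mathbb P(Z>j).$$
This yields $\mathbb E[G_\tau^2]=V_M$.

For the expansion, we use $c^2\le v\chi$, $\chi\le\omega-1$ and $\mathbb P(Z>j)\le\binom M{j+1}\omega^{-j-1}$. Since $M\binom{M-1}j=(j+1)\binom M{j+1}$, the $j$-th term of $V_M$ is at most
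$$v\chi^j\min\Big\{\binom M{j+1}^{-1},\ \omega^{-j-1}\Big\}.$$
By the second bound, the terms with $j>\sqrt M$ sum to $O((1-1/\omega)^{\sqrt M})$. For $2\le j\le\sqrt M$ and large $M$, the first bound at least halves from one term to the next, so these terms sum to $O(M^{-3})$. For $j=0,1$, the probabilities $\mathbb P(Z>j)$ are exponentially close to one. The expansion follows. ∎

*Proof of (ii).* Take $\tau=1/(5\omega)$ and put $D=T-\pi(f)-G_\tau$. Every $Q$ in the hypothesis satisfies $Q(\tilde w)\ge1/2$, and
$$Q^{\otimes M}(G_\tau)=\{\pi_Q(f)-\pi(f)\}\{1-(1-\tau Q(\tilde w))^M\}.$$
Hence $|Q^{\otimes M}(D)|\le\varepsilon+\delta$.

Let $0\le t\le\tau$ and $s=t/(1-t)$, so that $s\le1/(4\omega)$. The functions $g$ and $h$ have mean zero under $\lambda$ and are bounded by $\omega$ in absolute value. For $|\eta|\le1/(4\omega)$, the function $1-sh+\eta g$ is therefore a probability density with values in $[1/2,3/2]$. Consequently, the polynomial
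$$P_t(\eta)=\mathbb E\Big[D\prod_j(1-sh_j+\eta g_j)\Big]$$
is bounded in absolute value by $\varepsilon+\delta$ on this interval.

Bernstein's inequality states that $|P'(0)|\le(M/b)\max_{[-b,b]}|P|$ for every polynomial of degree at most $M$. Thus $|P_t'(0)|\le4\omega M(\varepsilon+\delta)$. Since $1-t\tilde w=(1-t)(1-sh)$,
$$|\mathbb E[DG_\tau]|=\Big|\int_0^\tau(1-t)^{M-1}P_t'(0)\,dt\Big|\le4\omega(\varepsilon+\delta).$$

Put $W=T-\Pi^{\rm pf}f=D-R_\tau$. By (10), $\|R_\tau\|_2\le\delta$. Hence
$$\big|\mathbb E[W\{\Pi^{\rm pf}f-\pi(f)\}]\big|=\big|\mathbb E[DG_\tau]-\mathbb E[R_\tau G_\tau]+\mathbb E[WR_\tau]\big|\le4\omega(\varepsilon+\delta)+\delta+\delta\|W\|_2 .$$
Expanding $\mathrm{MSE}(T)=\mathbb E[\{W+\Pi^{\rm pf}f-\pi(f)\}^2]$ and using $2\|W\|_2\le1+\|W\|_2^2$ completes the proof. ∎

*Proof of (7).* With bars denoting sample means, $\Pi^{\rm is}f-\pi(f)=\bar g/(1+\bar h)$. This error is bounded, and $\mathbb P(|\bar h|>1/2)$ is exponentially small. Taylor's formula gives
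$$\mathrm{MSE}(\Pi^{\rm is}f)=\mathbb E[\bar g^2(1-2\bar h+3\bar h^2)]+O(M^{-5/2})=\frac vM+\frac{3v\chi+6c^2-2\lambda(g^2h)}{M^2}+O(M^{-5/2}).$$
Subtract this from the expansion in (i). ∎

### A.4 Proof of Theorem 4

*Proof of (ii).* The starting indices of the rounds form a finite Markov chain with positive transition probabilities. By Lemma 5, its invariant law is proportional to $w$, and under this initial law every $Y_\ell$ has the same law. The stationary mean of (1) is therefore the SNIS estimator. The ergodic theorem for the finite chain of complete rounds gives the result. ∎

For the other two parts, take $w_*=\|w\|_\infty$ and write $\rho=\rho_N(\omega)$ and $\beta=\omega/n$. We first linearize a pool average, assuming $\beta\le1$.

Let $\bar g_\ell$ and $\bar h_\ell$ be the means over block $\ell$. Put $\Delta_\ell=\Pi_\ell f-\pi(f)$ and $\xi_\ell=\Delta_\ell-\bar g_\ell$. Whatever the incoming state $y$ is,
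$$\xi_\ell=-\Delta_\ell\bar h_\ell+\tilde w(y)\{f(y)-\Pi_\ell f\}/n .$$
Since $|\Delta_\ell|\le1$, this first gives $|\Delta_\ell|\le|\bar g_\ell|+|\bar h_\ell|+\beta$, and then
$$|\xi_\ell|\le|\bar g_\ell\bar h_\ell|+\bar h_\ell^2+\beta|\bar h_\ell|+\beta .$$
Both $g$ and $h$ are centred, are bounded by $\omega$ in absolute value, and have second moment at most $\omega$. Their block means thus have second moment at most $\beta$ and fourth moment at most $\beta^3+3\beta^2\le4\beta^2$. It follows that
$$\|\xi_\ell\|_2\le6\beta. \tag{11}$$

*Proof of (i).* Given the sample, the rounds are independent with mean $\Pi^{\rm boot}f$. Hence
$$\mathrm{MSE}(T)=(1-1/k)\,\mathrm{MSE}(\Pi^{\rm boot}f)+\mathrm{MSE}(\Pi_kf)/k .$$
By (11), $n\,\mathrm{MSE}(\Pi_kf)\to v$. Since $\rho\le\omega/n$, we have $Mk\rho^{k-1}\to0$. Theorems 1(ii) and 3(i) then give $M\,\mathrm{MSE}(\Pi^{\rm boot}f)\to v$. Multiplying the display by $M=kn$ proves the claim. ∎

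*Proof of (iii).* Use the coupling of Section 2.2, with fresh variables $(J_\ell,U_\ell)$ at each of the $2k$ steps. Any $k$ consecutive steps use distinct blocks, so their inputs are independent and identically distributed. Recall that the i-SIR kernel $\mathsf P$ with independent proposals leaves $\pi$ invariant [4].

For $k<\ell\le2k$, start a second chain at time $\ell-k$ from an independent draw from $\pi$. It is stationary up to time $\ell$. It agrees with $Y$ at that time unless none of the $k$ steps regenerates, which has probability at most $\rho^k$ by (8). Since $\mathbb E[\Pi_\ell f]=\mathbb E[f(Y_\ell)]$, the bias bound follows. The same coupling gives $\|\mathsf P^jf-\pi(f)\|_\infty\le\rho^j$.

Now let $n\ge\omega$. By (3), $\rho/(1-\rho)\le2\beta$ and $\rho\le2/3$. Let $Y'$ be the stationary chain started at time $k$, and use primes for the quantities computed from it.

The averages $\Pi_\ell f$ and $\Pi'_\ell f$ differ by at most $1/(1+S_\ell)$, because both pools give each block point $j$ mass at least $a_j/(1+S_\ell)$. They coincide if one of the steps $k+1,\dots,\ell-1$ regenerates. By independence and (8),
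$$\|T-T'\|_2\le\frac{\sqrt2\,\beta}k\sum_{j\ge0}\rho^{j/2}\le\frac{8\beta}k .$$

Given $Y'_k$ and the inputs of steps $k+1,\dots,\ell$, the conditional mean of $\xi'_{\ell+j}$ is $\mathsf P^jf(Y'_\ell)-\pi(f)$ for $j\ge1$. Together with (11), this gives $|\mathbb E[\xi'_\ell\xi'_{\ell+j}]|\le6\beta\rho^j$. Therefore
$$\Big\|\frac1k\sum_{\ell=k+1}^{2k}\xi'_\ell\Big\|_2^2\le\frac1k\Big(36\beta^2+\frac{12\beta\rho}{1-\rho}\Big)\le\frac{60\beta^2}k .$$
The second pass uses every sample point exactly once in a block, so
$$\Big\|T-\pi(f)-\frac1M\sum_ig(X^i)\Big\|_2\le\frac{8\beta}k+\frac{8\beta}{\sqrt k}\le\frac{16\,\omega}{\sqrt{nM}} .$$
The $L^2$ norm of $M^{-1}\sum_ig(X^i)$ is $\sqrt{v/M}$, and the triangle inequality completes the proof. ∎

## B From sampling with replacement to sampling without replacement

The following lemma does not involve importance weights.

**Lemma 7.** *Let $m\le M$ and $D:\{1,\dots,M\}^m\to[-1,1]$. Let $u$ be the mean of $D$ over tuples of distinct indices. Let $d_q$ be its mean over $m$ independent uniform draws from a uniformly chosen subset of size $q$. Then, for every integer $1\le L\le M/2$,*
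$$|u|\le\frac{(4e)^L}4\max_{M/4\le q\le M}|d_q|+3^{-L}e^{16m^2/M}.$$

*Proof.* For a partition $\mathcal P$ of $\{1,\dots,m\}$, let $u_{\mathcal P}$ be the mean of $D$ over tuples whose pattern of equalities is exactly $\mathcal P$. Draws from a set of size $q$ have this pattern with probability $q(q-1)\cdots(q-|\mathcal P|+1)/q^m$. Because the subset is uniform, the tuple is uniform given its pattern. Hence $d_q=F(1/q)$ and $u=F(0)$, where
$$F(z)=\sum_{\mathcal P}u_{\mathcal P}\,z^{m-|\mathcal P|}\prod_{i=1}^{|\mathcal P|-1}(1-iz).$$

A partition with $m-j$ classes is determined by the $j$ pairs of successive elements within its classes. There are thus at most $\binom{m(m-1)/2}j$ such partitions. For complex $z$, it follows that
$$|F(z)|\le(1+|z|)^{m(m-1)/2}\,e^{m(m-1)|z|/2}\le e^{m^2|z|}. \tag{12}$$

Let $b=\lfloor M/(2L)\rfloor\ge M/(4L)$. For $1\le j\le L$, put $q_j=(L+j)b\in[M/4,M]$ and $z_j=1/q_j$. Lagrange interpolation at these nodes, with Hermite's remainder formula, gives
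$$F(0)=\sum_{j=1}^Lc_jF(z_j)+\frac1{2\pi\mathrm i}\oint_{|\zeta|=16/M}\frac{F(\zeta)}\zeta\prod_{j=1}^L\frac{-z_j}{\zeta-z_j}\,d\zeta,\qquad c_j=\prod_{i\ne j}\frac{q_j}{q_j-q_i}.$$
The coefficients satisfy
$$\sum_j|c_j|=\sum_j\frac{(L+j)^{L-1}}{(j-1)!\,(L-j)!}\le\frac{(4L)^{L-1}}{(L-1)!}\le\frac{(4e)^L}4 .$$
Since $z_j\le4/M$, each factor of the product has modulus at most $1/3$ on the contour. By (12), the integral term is at most $3^{-L}e^{16m^2/M}$ in modulus. ∎
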